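\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\nm}[1]{\left\|#1\right\|}

\begin{document}
\title{Polynomial Convergence of the Perceptron with Dynamic Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The perceptron with dynamic margin (PDM) of Panagiotakopoulos and Tsampouka attains a fraction $1-\epsilon$ of the maximum margin $\gamma$ with $\epsilon$ as its only parameter. For patterns of length at most $R$ the known bound on its number of updates behaves like $\epsilon^{-1}(R/\gamma)^{1/\epsilon}$. We prove that the same algorithm, cycling through $m$ patterns in an order which may change arbitrarily from epoch to epoch, converges after $O(D\ln D)$ updates, where $D=m^2R^2/(\epsilon\gamma^2)$ and $\epsilon\le1/4$. For small $\epsilon$ we construct runs with $\Omega(D)$ updates, so the bound is optimal up to the logarithm. We also show that without restrictions on the size of the dataset or the order of presentation the worst case is $\Theta((R/\gamma)^{1/\epsilon})$.
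\end{abstract}

\section{Introduction}
Large margins are associated with good generalization, which is why Support Vector Machines seek the separating hyperplane of maximum margin \cite{Vap}. They find it by solving a quadratic program. The perceptron \cite{Ros,Nov} needs nothing more than a weight vector, to which it adds the patterns that fail a simple test, but it guarantees no margin. A long line of work has therefore aimed at obtaining a fraction $1-\epsilon$ of the maximum margin $\gamma$ while keeping the simplicity of the perceptron.

ROMMA \cite{LL} and ALMA \cite{Gen} do so by changing the update rule, and the margitron \cite{PT1} by changing the test. Later additions include perceptrons with weight shrinking \cite{PT4} and a translation-invariant algorithm \cite{HKNS}. The bounds on the number of updates are surveyed in \cite{PT4}. With $R$ the length of the longest pattern, they are $O(\epsilon^{-2}R^2/\gamma^2)$ if nothing is known about $\gamma$, and at best $O(\epsilon^{-1}(R^2/\gamma^2)\ln\epsilon^{-1})$ if the parameters may be tuned to $\gamma$. The order $\epsilon^{-1}R^2/\gamma^2$ is reached by Gilbert's algorithm \cite{Gil,GJ} and by lazy conditional gradient methods \cite{BPZ}. These, however, rely on information about the whole dataset, namely the worst pattern or the fact that no pattern fails the current test. The recent rates of Harks \cite{Har} for the Frank--Wolfe method with step $1/(t+1)$ also concern greedy selection, and their constants depend on the instance.

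The perceptron with dynamic margin (PDM), introduced by Panagiotakopoulos and Tsampouka \cite{PT3}, needs no such information. It keeps the classical update, takes only $\epsilon$ as input and bases each decision on its current state and the current pattern. Its guarantee, however, is much weaker than the ones above. For small $\epsilon$ the main theorem of \cite{PT3} bounds the number of updates by a quantity of order $\epsilon^{-1}(R/\gamma)^{1/\epsilon}$. The fast convergence seen in experiments was explained there only qualitatively, and we are not aware of any later improvement of the bound.

Here we prove that PDM, unmodified and run in the ordinary way by cycling through the $m$ patterns, makes
\[
O\left(\frac{m^2R^2}{\epsilon\gamma^2}\ln\frac{mR}{\epsilon\gamma}\right)
\]
updates for $\epsilon\le1/4$. The dependence on $1/\epsilon$ thus drops from exponential to nearly linear. We also prove a lower bound which for small $\epsilon$ matches this in $m$, $\epsilon$ and $R/\gamma$ simultaneously, apart from the logarithm. Both the dependence on $m$ and the presentation in epochs are needed, since exponential behavior returns when either is given up.

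Section 2 fixes the notation and explains the idea of the proof. The upper bounds are derived in Sect.~3 and the matching lower bound in Sect.~4. In Sect.~5 we examine multiple updates and successive runs, and in Sect.~6 we conclude.

\section{Motivation of the Analysis}
Let $\vec y_1,\dots,\vec y_m$ be the training patterns, multiplied by their labels and, if a bias is wanted, augmented as in \cite{PT3}. We treat them as arbitrary vectors of a Euclidean space, and our examples use no augmentation. We set $R\equiv\max_k\nm{\vec y_k}$ and assume that the maximum directional margin
\[
\gamma\equiv\max_{\nm{\vec u}=1}\min_k\ \vec u\cdot\vec y_k
\]
(denoted $\gamma_{\rm d}$ in \cite{PT3}) is positive. PDM starts from $\vec a_0=\vec0$. If after $s$ updates it is presented with a pattern satisfying the misclassification condition
\begin{equation}\label{cond}
\vec a_s\cdot\vec y_k\le\theta_s\equiv(1-\epsilon)\frac{\nm{\vec a_s}^2}{s}\qquad(\theta_0\equiv0)\enspace,
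\end{equation}
it sets $\vec a_{s+1}=\vec a_s+\vec y_k$. It has converged when no pattern satisfies (\ref{cond}). Projection on the optimal direction gives \cite{Nov}
\begin{equation}\label{nov}
\nm{\vec a_s}\ge\gamma s\enspace,
\end{equation}
so the margin upon convergence exceeds $(1-\epsilon)\gamma$. Since no margin exceeds $\gamma$, convergence after $t$ updates also implies
\begin{equation}\label{stop}
(1-\epsilon)\nm{\vec a_t}<\gamma t\enspace.
\end{equation}

We say that PDM \emph{runs in epochs} if the presentations are divided into consecutive blocks, each of which contains every pattern exactly once. The order within an epoch may be fixed, random or chosen by an adversary.

The analysis of \cite{PT3} uses only the fact that each update satisfies (\ref{cond}). This allows $\nm{\vec a_s}/s$ to fall as slowly as $s^{-\epsilon}$, which happens when all updates satisfy (\ref{cond}) barely. During an epoch, however, the algorithm must also meet the badly classified patterns. To measure their effect we call $\theta_s-\vec a_s\cdot\vec y_k$ the \emph{deficit} of $\vec y_k$ and consider the total deficit
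\[
L_s\equiv\sum_{k=1}^m\max\{0,\ \theta_s-\vec a_s\cdot\vec y_k\}\enspace.
\]

For orientation only, let us regard the number of epochs as a continuous variable. If $n$ patterns with sum $\vec b$ satisfy (\ref{cond}), then $\dot s=n$, $\dot{\vec a}=\vec b$ and
\[
\dot L=n\dot\theta-\nm{\vec b}^2=-\epsilon\nm{\vec b}^2-(1-\epsilon)\nm{\vec b-n\vec a/s}^2\le0\enspace.
\]
After the first epoch $L$ is $O(m^2R^2)$. On the other hand, $L_s$ is at least of order $\epsilon\gamma^2s$ as long as convergence is not near. This suggests a bound of order $m^2R^2/(\epsilon\gamma^2)$.

The decrease of $L$ is analogous to the Lyapunov property of continuous-time best response dynamics \cite{Harris,HS}. Such properties need not yield comparable rates in discrete time, as fictitious play shows \cite{DP}. In our case the discretization error of one epoch can be of order $m^2R^2$, far more than the decrease above, so the errors cannot simply be added up. Instead, we compare the total deficit at the end of an epoch with the deficits of the updates made during a whole later stretch of the run. This is similar in spirit to last-iterate analyses of subgradient methods \cite{SZ,LZ}, although PDM has no fixed objective function. The main difficulty is that the number of updates per epoch may fluctuate between $1$ and $m$. We deal with it by choosing the stretches along the concave majorant of the update count.

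\section{Theoretical Analysis}
A common rescaling of the patterns does not affect PDM, so in the proofs we take $R=1$. We assume $0<\epsilon<1/2$, because for $\epsilon\ge1/2$ the bounds of \cite{PT3} are already polynomial. Let $\ell_s\ge0$ be the deficit of the pattern responsible for the update from $\vec a_s$ to $\vec a_{s+1}$, so that $\ell_0=0$, and define
\[
p\equiv2-2\epsilon\,,\quad \kappa\equiv\frac1{1-2\epsilon}\,,\quad Z_s\equiv\nm{\vec a_s}^2+\kappa s\,,\quad \phi_s\equiv\sum_{r=0}^{s-1}\frac{\ell_r}{(r+1)^2}\enspace.
\]
For $s\ge1$ the update rule gives
\begin{equation}\label{rec}
\nm{\vec a_{s+1}}^2\le\left(1+\frac ps\right)\nm{\vec a_s}^2-2\ell_s+1\enspace.
\end{equation}
Our first lemma begins with the telescoping argument of \cite{PT3}, but retains the deficits that are discarded there.

\begin{lemma}\label{lem1}
Let $R=1$. For any order of presentation, any update counts $1\le s<t$ reached by PDM and $\lambda=t/s$, we have $\phi_t\le\kappa$ and
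\begin{gather}
Z_t\le\lambda^p\left(Z_s-2s^2(\phi_t-\phi_s)\right)\enspace,\label{Z}\\
(t-s)\theta_s-\vec a_s\cdot(\vec a_t-\vec a_s)\ge st(\phi_t-\phi_s)-\frac\kappa2(t-s)\enspace.\label{chord}
\end{gather}
\end{lemma}

\begin{proof}
Since $\kappa p=\kappa+1$ and $1+p/r\le(1+1/r)^p$, (\ref{rec}) implies
\[
\frac{Z_{r+1}}{(r+1)^p}\le\frac{Z_r}{r^p}-\frac{2\ell_r}{(r+1)^p}\enspace.
\]
Summing over $s\le r<t$ and using $(s/(r+1))^p\ge(s/(r+1))^2$ we get (\ref{Z}). Its case $s=1$ gives $\phi_t\le Z_1/2\le\kappa$.

Next we multiply (\ref{Z}) by $\lambda^{1-p}$. As $\lambda^{1-p}t=\lambda^{2-p}s\ge s$, this yields
\[
\lambda^{1-p}\nm{\vec a_t}^2\le\lambda\nm{\vec a_s}^2+\kappa(t-s)-2st(\phi_t-\phi_s)\enspace.
\]
Moreover, $\lambda^{p-1}\le1+(p-1)(\lambda-1)$ because $0<p-1<1$. Hence
\begin{align*}
2\vec a_s\cdot\vec a_t&\le\lambda^{p-1}\nm{\vec a_s}^2+\lambda^{1-p}\nm{\vec a_t}^2\\
&\le\left(2+p(\lambda-1)\right)\nm{\vec a_s}^2+\kappa(t-s)-2st(\phi_t-\phi_s)\enspace.
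\end{align*}
This is (\ref{chord}), since $p(\lambda-1)\nm{\vec a_s}^2=2(t-s)\theta_s$. \qed
\end{proof}

In particular $\gamma^2t^2\le Z_t\le2\kappa t^p$, so the number of updates is finite, as known from \cite{PT3}. We first determine how far the bound can be improved when nothing is assumed about $m$ or the order.

\begin{theorem}\label{thm1}
Let $0<\epsilon\le1/4$. For any order of presentation the number $t$ of updates of PDM satisfies $t\le e^3(R/\gamma)^{1/\epsilon}$. Conversely, for all $0<\gamma<R$ there is a dataset on which a single epoch produces more than $\frac14(R/\gamma)^{1/\epsilon}$ updates.
\end{theorem}

\begin{proof}
Let $C_s=\max\{1,\nm{\vec a_s}^2/s^p\}$ and $q=p(p-1)/2$, so that $C_1=1$ and $1-3\epsilon\le q<1$. By Taylor's theorem $s^p+ps^{p-1}\le(s+1)^p-q(s+1)^{p-2}$. Thus (\ref{rec}) gives
\[
C_{s+1}\le C_s+(s+1)^{-p}-q(s+1)^{-2}\enspace,
\]
where the increment is positive. Using the convexity of Riemann's $\zeta$ function,
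\begin{align*}
C_t&\le1+\zeta(2-2\epsilon)-\zeta(2)+3\epsilon(\zeta(2)-1)\\
&\le1+4\epsilon(\zeta(3/2)-\zeta(2))+2\epsilon\le1+6\epsilon\enspace.
\end{align*}
By (\ref{nov}), $\gamma^2t^{2\epsilon}\le e^{6\epsilon}$, which is the upper bound.

For the converse we work in one dimension and write $w_s=a_s/s$. Take $y_1=1$ and $y_{s+1}=(1-\epsilon)w_s$ for as long as this number is at least $\gamma$, and end the dataset with the pattern $\gamma$. Each such $y_{s+1}$ causes an update, and
\[
w_{s+1}=w_s\left(1-\frac{\epsilon}{s+1}\right)\ge w_s\left(\frac s{s+1}\right)^\epsilon\enspace.
\]
So $w_s\ge s^{-\epsilon}$, while the product of the factors $1-\epsilon/(s+1)$ tends to zero. The construction therefore stops, at some $s>((1-\epsilon)/\gamma)^{1/\epsilon}\ge\frac14\gamma^{-1/\epsilon}$. \qed
\end{proof}

The dataset just constructed is exponentially large. From now on in this section PDM runs in epochs. We denote by $t_i$ the number of updates at the end of epoch $i$, with $t_0=0$, and put $n_i=t_i-t_{i-1}$ and $F_i=\phi_{t_i}$. An epoch without updates signals convergence, so we consider only epochs with $1\le n_i\le m$.

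\begin{lemma}\label{lem2}
Let $R=1$. For every epoch $i$,
\begin{equation}\label{LF}
L_{t_i}\le t_i^2(F_i-F_{i-1})+2mn_i\enspace,
\end{equation}
and for every later epoch $j$, with $c_i=5\kappa n_i/(2t_i)$,
\begin{equation}\label{key}
t_i(F_i-F_{i-1})\ge t_j\frac{F_j-F_i}{j-i}-mc_i\enspace.
\end{equation}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\nm{\vec a+\vec y}^2/(s+1)\le\nm{\vec a}^2/s+\nm{\vec y}^2$. Hence $\theta_{s+1}\le\theta_s+1$, which is also true for $s=0$, and an update raises the deficit of any pattern by at most $2$. The deficit of a pattern at the end of epoch $i$ therefore exceeds its deficit when presented in that epoch by at most $2n_i$. The positive parts of the latter deficits add up to $\sum_{r=t_{i-1}}^{t_i-1}\ell_r\le t_i^2(F_i-F_{i-1})$. This proves (\ref{LF}).

Now take $s=t_i$ and $t=t_j$ in (\ref{chord}). Its left-hand side is the sum, over the updates of epochs $i+1,\dots,j$, of the deficits that the patterns concerned had at the end of epoch $i$. Each pattern occurs at most $j-i$ times, so this sum is at most $(j-i)L_{t_i}$. Since $t_j-t_i\le m(j-i)$, we obtain
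\[
L_{t_i}\ge t_it_j\frac{F_j-F_i}{j-i}-\frac{\kappa m}2\enspace.
\]
Together with (\ref{LF}) and $2n_i+\kappa/2\le5\kappa n_i/2$ this gives (\ref{key}). \qed
\end{proof}

The next lemma replaces the monotonicity of $L$. It concerns sequences of numbers only.

\begin{lemma}\label{lem3}
Let $t_0=0$, $1\le t_i-t_{i-1}\le m$ for $1\le i\le T$, and $t_T\ge4m$. Let $F_1\le\dots\le F_T$ and $c_2,\dots,c_T\ge0$ satisfy (\ref{key}) for all $2\le i<j\le T$. Put $G=F_T-F_1+\sum_{i=2}^Tc_i$. Then there is an index $2\le i\le T$ such that
\[
t_i\ge\frac9{16}t_T\qquad\text{and}\qquad t_i^2(F_i-F_{i-1})\le71m^2G\enspace.
\]
\end{lemma}

\begin{proof}
Let $g_i=c_i+F_i-F_{i-1}\ge0$ and $G(i,l)=\sum_{r=i+1}^lg_r$, so that $G=G(1,T)$. Call $j$ a \emph{contact} if $(j,t_j)$ lies on the least concave majorant of the points $(i,t_i)$, $1\le i\le T$. Both $1$ and $T$ are contacts. For a contact $j>1$ let $f_j$ be the affine function that agrees with the sequence $t_i$ at $j$ and at the preceding contact. Then $f_j(i)\ge t_i\ge1$ for all $1\le i\le T$. The slopes $N_j$ of these functions lie in $[1,m]$ and do not increase with $j$.

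For any such function $f$ and $1\le i<l\le T$ define
\[
K_f(i,l)=f(i)f(l)\frac{F_l-F_i}{l-i}\enspace.
\]
Then
\begin{equation}\label{avg}
K_f(i,l)=\sum_{r=i+1}^l\frac{f(i)f(l)}{(l-i)f(r-1)f(r)}\,K_f(r-1,r)\enspace.
\end{equation}
Because $f$ is affine, the coefficients in (\ref{avg}) telescope and their sum is $1$. For a contact $j$ with $t_j\ge4m$ we further put
\[
j^-=j-\left\lfloor\frac{t_j}{4m}\right\rfloor\,,\qquad W_j=K_{f_j}(j^-,j)\enspace.
\]
From $t_j\le mj$ we have $j\ge4$ and $3\le j^-<j$. Also
\begin{equation}\label{win}
\frac{t_j}{8m}\le j-j^-\le\frac{t_j}{4m}\,,\qquad f_j(j^-)\ge t_{j^-}\ge\frac34t_j\enspace.
\end{equation}

\emph{Step 1: extending a stretch to the left.} Let $j$ be a contact with $t_j\ge4m$, let $f=f_j$ and let $2\le i<j$. Since $f(i-1)\ge t_i-m$ and $f(j)=t_j$, (\ref{key}) gives $f(i-1)(F_i-F_{i-1})\ge f(j)(F_j-F_i)/(j-i)-mg_i$. Equivalently,
\begin{equation}\label{one}
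K_f(i-1,i)\ge K_f(i,j)-mf(i)g_i\enspace.
\end{equation}
By (\ref{avg}), $K_f(i-1,j)$ is a convex combination of $K_f(i-1,i)$ and $K_f(i,j)$, the weight of the former being $t_j/((j-i+1)f(i))$. Therefore
\[
K_f(i-1,j)\ge K_f(i,j)-\frac{mt_j}{j-i+1}g_i\enspace.
\]
For $i\le j^-$ we have $j-i+1>t_j/(4m)$. Iterating from $j^-$ downwards we find
\begin{equation}\label{ext}
K_{f_j}(i,j)\ge W_j-4m^2G(i,j^-)\qquad(1\le i\le j^-)\enspace.
\end{equation}

\emph{Step 2: a chain of contacts.} The chain starts at the first contact $j_1$ with $t_{j_1}\ge4m$. The successor of a member $j$ is the first contact $l>j$ with $l^-\ge j$, and the chain ends when there is none. If $j$ is a member and $h\ge j$ is a contact with $h^-<j$, then $t_h-t_j\le m(h-j)<t_h/4$. Consequently
\begin{equation}\label{near}
t_h<\frac43t_j\,,\qquad h-j<\frac{t_j}{3m}\enspace.
\end{equation}

Let $l$ be the successor of $j$, and set $\nu=N_j-N_l\ge0$ and $E=\exp(10\nu/(9m))$. The contact $h$ immediately preceding $l$ satisfies $h\ge j$ and $h^-<j$, so (\ref{near}) applies to it. From $f_l(h)=t_h\le f_j(h)$ we get $f_l(i)\le f_j(i)+\nu(h-i)$ for $i\le h$. By (\ref{win}) and (\ref{near}), $h-j^-\le7t_j/(12m)$, and so
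\[
\frac{f_l(j)}{f_j(j)}\le1+\frac{\nu}{3m}\,,\qquad\frac{f_l(j^-)}{f_j(j^-)}\le1+\frac{7\nu}{9m}\enspace.
\]
It follows that
\begin{equation}\label{change}
f_l(j)\le Et_j\,,\qquad K_{f_l}(j^-,j)\le EW_j\enspace.
\end{equation}
For $j^-<r\le j$ we have $2\le r\le l^-$. Thus (\ref{one}) and (\ref{ext}), applied to the contact $l$, give
\[
K_{f_l}(r-1,r)\ge W_l-4m^2G(j^-,l^-)-mf_l(r)g_r\enspace.
\]
We average over $r$ by means of (\ref{avg}) and use $f_l(j^-)\le f_l(r-1)$ to obtain
\[
K_{f_l}(j^-,j)\ge W_l-4m^2G(j^-,l^-)-\frac{mf_l(j)}{j-j^-}G(j^-,j)\enspace.
\]
In view of (\ref{win}), (\ref{change}) and $j\le l^-$ this implies
\begin{equation}\label{link}
W_l\le E\left(W_j+12m^2G(j^-,l^-)\right)\enspace.
\end{equation}

\emph{Step 3: the two ends of the chain.} The contact $h$ preceding $j_1$ has $t_h<4m$, so $f_{j_1}(1)<4m$. Also $t_{j_1}/(j_1-1)\le4m/3$. Hence $K_{f_{j_1}}(1,j_1)\le\frac{16}3m^2G$, and by (\ref{ext})
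\[
W_{j_1}\le\tfrac{16}3m^2G+4m^2G(1,j_1^-)\enspace.
\]
Now apply (\ref{link}) along the chain. The numbers $\nu$ add up to at most $m$, and the sums $G(1,j_1^-)$ and $G(j^-,l^-)$ range over disjoint sets of indices. The last member $j$ therefore satisfies
\[
W_j\le e^{10/9}\left(\tfrac{16}3+12\right)m^2G\le53m^2G\enspace.
\]
As $j$ has no successor, $T^-<j$, and (\ref{near}) gives $t_j>\frac34t_T$. Let $i$ minimize $F_i-F_{i-1}$ over $j^-<i\le j$. By (\ref{win}), $t_i\ge\frac34t_j\ge\frac9{16}t_T$ and $W_j\ge\frac34t_i^2(F_i-F_{i-1})$. This $i$ has the required properties. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm2}
Let $0<\epsilon<1/2$ and let PDM run in epochs on $m$ patterns, in any order within each epoch. Then its number $t$ of updates satisfies
\[
t\le\Delta\ln\Delta\,,\qquad\Delta\equiv\frac{10^4\,m^2}{\epsilon(1-2\epsilon)}\frac{R^2}{\gamma^2}\enspace.
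\]
\end{theorem}

\begin{proof}
We may assume $t\ge40m$. Let $T$ be the last epoch with $t_T\le t/8$. Then $t_T>t/8-m\ge t/10\ge4m$, and by Lemma \ref{lem2} we may apply Lemma \ref{lem3} to the first $T$ epochs. Since $n_i/t_i\le\ln(t_i/t_{i-1})$ for $i\ge2$ and $F_T\le\kappa$,
\[
G\le\kappa+\frac{5\kappa}2\ln\frac t8\le\kappa\left(\frac52\ln t-4\right)\enspace.
\]
Let $s=t_i$, with $i$ the epoch supplied by Lemma \ref{lem3}. Then $9t/160\le s\le t/8$, and by (\ref{LF})
\begin{equation}\label{up}
L_s+\frac\kappa2\le71m^2G+2m^2+\frac\kappa2\le178\,\kappa m^2\ln t\enspace.
\end{equation}

It remains to bound $L_s$ from below. By the definition of $\gamma$ some pattern has $\vec a_s\cdot\vec y_k\le\gamma\nm{\vec a_s}$. Using the inequality of the arithmetic and geometric means,
\[
L_s\ge(1-\epsilon)\frac{\nm{\vec a_s}^2}s-\gamma\nm{\vec a_s}\ge\frac{1-\epsilon}2\frac{\nm{\vec a_s}^2}s-\frac{\gamma^2s}{2(1-\epsilon)}\enspace.
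\]
From (\ref{nov}) and (\ref{Z}) we have $\gamma^2t^2\le(t/s)^pZ_s$, and therefore
\[
\frac{\nm{\vec a_s}^2}s+\kappa\ge\left(\frac ts\right)^{2\epsilon}\gamma^2s\ge64^\epsilon\gamma^2s\enspace.
\]
As $1-\epsilon\ge4^{-\epsilon}$ for $0\le\epsilon\le1/2$, the last two displays give
\begin{equation}\label{low}
L_s+\frac\kappa2\ge\frac{16^\epsilon-4^\epsilon}2\gamma^2s\ge\epsilon\gamma^2s\ln2\ge\frac{\epsilon\gamma^2t}{26}\enspace.
\end{equation}
Comparison of (\ref{up}) and (\ref{low}) shows that $t\le\frac12\Delta\ln t$. Substituting $\ln t\le\ln\Delta+t/\Delta$ completes the proof. \qed
\end{proof}

\begin{remark}
On every dataset PDM run in epochs thus needs $O(\epsilon^{-1}\ln\epsilon^{-1})$ updates as $\epsilon\to0$. This is the dependence on $\epsilon$ obtained in \cite{PT3,PT4} for perceptrons tuned to the value of $\gamma$. Because of the factor $m^2$, our bound is below the bounds of order $\epsilon^{-2}R^2/\gamma^2$ of other perceptron-like algorithms only when $\epsilon m^2\ln\Delta$ is small. We have not optimized the constant.
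\end{remark}

\section{Optimality of the Bound}
The factor $m^2$ is a property of the algorithm, and it does multiply $R^2/(\epsilon\gamma^2)$. In the example below the weight vector winds around a polygon once per epoch. By presenting a pattern a quarter of a turn late we prevent it from causing an update. This keeps $\nm{\vec a_s}/s$ well above $\gamma$ for a long time.

\begin{theorem}\label{thm3}
Let $m\ge13$, $R/\gamma\ge15$ and $0<\epsilon\le1/(22m)$. There are $m$ patterns in three dimensions, with these values of $R$ and $\gamma$, and a run of PDM in epochs whose number of updates satisfies
\[
t\ge\frac{m^2}{11000\,\epsilon}\frac{R^2}{\gamma^2}\enspace.
\]
\end{theorem}

\begin{proof}
Let $R=1$, $M=4\lfloor(m-1)/12\rfloor$ and $J=\lfloor1/(100\gamma^2)\rfloor$. Then $M\ge4$, $m/6\le M<m/3$, $\epsilon M<1/64$, $J\ge2$ and $J\ge1/(150\gamma^2)$. With indices taken modulo $M$, consider the plane vectors
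\[
\vec v_r=\frac M8\left(\cos\frac{2\pi r}M,\ \sin\frac{2\pi r}M\right),\qquad\vec z_r=\vec v_{r+1}-\vec v_r\enspace.
\]
The length $\nm{\vec z_r}=\frac M4\sin\frac\pi M$ lies between $1/\sqrt2$ and $\pi/4$, and
\begin{equation}\label{poly}
\vec v_r\cdot\vec z_r=-\frac{\nm{\vec z_r}^2}2\le-\frac14\,,\qquad\vec v_r\cdot\vec z_{r-M/4}=\frac{M^2}{64}\sin\frac{2\pi}M\ge\frac M{16}\enspace.
\end{equation}
The dataset consists of
\begin{itemize}
\item the \emph{starters}, namely $(3\gamma,2\vec v_0/M)$ followed by $M-2$ copies of $(3\gamma,\vec v_0/M)$;
\item $m-3M\ge1$ \emph{fillers} $(3\gamma,c\vec v_0)$, where $c\ge7/M$ is chosen to make their length $1$;
\item the $M$ \emph{high} patterns $(3\gamma,\vec z_r)$ and the $M$ \emph{middle} patterns $(2\gamma,\vec z_r)$;
\item the \emph{low} pattern $(\gamma,\vec0)$.
\end{itemize}
The largest length is $1$. The maximum margin is $\gamma$, since all first coordinates are at least $\gamma$ and the low pattern has length $\gamma$.

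Every epoch begins with the starters, continues with the fillers and ends with the low pattern. In each of the first $J-1$ epochs (phase one) we present in between, for $r=0,\dots,M-1$, first $(2\gamma,\vec z_{r-M/4})$ and then $(3\gamma,\vec z_r)$. In each of the next $JM/2$ epochs (phase two) we present instead first $(3\gamma,\vec z_{r-M/4})$ and then $(2\gamma,\vec z_r)$. Afterwards the order is arbitrary.

In the first epoch all starters cause updates. Indeed, after $s$ of them, $1\le s\le M-2$, we have $\vec a_s=(3\gamma s,(s+1)\vec v_0/M)$, and the next one, $\vec y$, satisfies
\[
\frac{\nm{\vec a_s}^2}s-\vec a_s\cdot\vec y=\frac{s+1}{64s}>\epsilon M\ge\epsilon\frac{\nm{\vec a_s}^2}s\enspace.
\]
They bring the weight vector to $(3\gamma(M-1),\vec v_0)$. We claim that from then until the end of phase two the updates are caused exactly by the second pattern of each pair and by the low pattern.

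We argue by induction on the presentations. If the claim has held so far, then $\vec a_s=(A,\vec v_r)$ with $s\ge M-1$ and $A\le3\gamma s$. Here $r$ is the index of the pair being presented, and $r=0$ outside the pairs. The quantity $X=A-2\gamma s$ is positive throughout phase one and equals $J(M-1)\gamma$ at its end. It then falls by $\gamma$ per epoch, so $X\ge JM\gamma/4$ throughout phase two. Moreover,
\begin{equation}\label{th}
(1-\epsilon)\frac{A^2}s\le\theta_s<3\gamma A+\frac{M^2}{64s}\le3\gamma A+\frac M{48}\enspace.
\end{equation}

A filler has $\vec a_s\cdot\vec y\ge3\gamma A+7M/64$. A starter has $\vec a_s\cdot\vec y\ge3\gamma A+M/64$ and is presented again only when $s\ge M$. By (\ref{th}) neither causes an update. The low pattern does, because $A\ge2\gamma s$ implies $\theta_s\ge\gamma A$.

In phase one $s\le J(M+1)$, whence $\gamma A\le\frac{15}4\gamma^2JM<M/24$. By (\ref{poly}) and (\ref{th}) the middle pattern of a pair has $\vec a_s\cdot\vec y\ge2\gamma A+M/16>\theta_s$. The low pattern has been added fewer than $J$ times, so $3\gamma s-A\le2\gamma J$ and
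\[
3\gamma A-\theta_s\le\frac As(3\gamma s-A+\epsilon A)\le6\gamma^2J+\frac{\epsilon M}8<\frac14\enspace.
\]
By (\ref{poly}) the high pattern of the pair causes an update.

In phase two the high pattern of a pair has $\vec a_s\cdot\vec y\ge3\gamma A+M/16>\theta_s$. Also $s\le(J+JM/2)(M+1)<JM^2$, so $\epsilon A\le3\epsilon\gamma JM^2<X$. This means that $(1-\epsilon)A>2\gamma s$. Thus $\theta_s>2\gamma A$, and the middle pattern causes an update. The claim is proved.

Phase two contains $JM^2/2$ updates with middle patterns. The first coordinate $A$ of the final weight vector therefore satisfies $A\ge\gamma t+\gamma JM^2/2$. By (\ref{stop}), $(1-\epsilon)A<\gamma t$. Hence
\[
t>\frac{(1-\epsilon)JM^2}{2\epsilon}\ge\frac{(1-\epsilon)m^2}{10800\,\epsilon\gamma^2}\enspace,
\]
and the theorem follows because $\epsilon\le1/286$. \qed
\end{proof}

\section{Consequences for the Implementation}
Theorem \ref{thm2} permits the data to be reshuffled before every epoch. It does not cover the active sets and multiple updates of \cite{PT3}, which present some patterns more often than others. Only Theorem \ref{thm1} applies to those. In a multiple update a pattern is added repeatedly until it violates (\ref{cond}). The next result shows that this device can destroy polynomial convergence even on a small dataset.

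\begin{proposition}
For $0<\epsilon<1/2$ and $0<\gamma<R$ there is a dataset with $m\le2+\epsilon^{-1}\ln(R/\gamma)$ on which one pass with multiple updates brings the update count above $\frac12(R/\gamma)^{1/(2\epsilon)}$.
\end{proposition}

\begin{proof}
With $R=1$, take the number $\gamma$ and all the numbers $(1-\epsilon)^j\ge\gamma$, $j=0,1,\dots$, in decreasing order. Since $w_s=a_s/s$ decreases, every update after the first uses the largest pattern not exceeding $(1-\epsilon)w_s$, and the pass ends in convergence. That pattern is at least $(1-\epsilon)^2w_s\ge(1-2\epsilon)w_s$. As in the proof of Theorem \ref{thm1} we get $w_s\ge s^{-2\epsilon}$. Then (\ref{stop}) gives $t>((1-\epsilon)/\gamma)^{1/(2\epsilon)}\ge\frac12\gamma^{-1/(2\epsilon)}$. \qed
\end{proof}

The dependence on $m$ can be removed if the algorithm is allowed to react to its own convergence, as in the successive runs proposed in \cite{PT3}. We add a rescaling between the runs. Regard the state as a pair $(\vec a,s)$ with $s$ real, which an update changes to $(\vec a+\vec y_k,s+1)$. Run PDM to convergence with the accuracies $\epsilon_0=3/4$ and $\epsilon_n=\max\{\epsilon,\epsilon_{n-1}/2\}$, stopping after the first run with $\epsilon_n=\epsilon$. Before run $n\ge1$ compute $\beta=(1-\epsilon_{n-1})\nm{\vec a}/s$, and multiply $\vec a$ and $s$ by a common factor so that $s$ becomes $s_n=R^2/(\epsilon_n\beta^2)$.

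\begin{proposition}
For $0<\epsilon<1/2$ and any order of presentation this procedure attains margin greater than $(1-\epsilon)\gamma$ after $O(\epsilon^{-1}R^2/\gamma^2)$ updates.
\end{proposition}

\begin{proof}
Let $R=1$. The vector $\vec a/s$ stays in the convex hull of the patterns, so (\ref{nov}), (\ref{stop}) and the margin guarantee remain valid. In run $0$ we have $\nm{\vec a_{s+1}}^2\le(1+1/(2s))\nm{\vec a_s}^2+1$. By induction $\nm{\vec a_s}^2\le2s$, so this run makes at most $2/\gamma^2$ updates.

Before run $n\ge1$ we have $\gamma/4\le\beta<\gamma$. Hence $s_n\le16/(\epsilon_n\gamma^2)$, and throughout the run $1\le\epsilon_n\gamma^2s\le\epsilon_n\nm{\vec a}^2/s$. An update therefore multiplies $\nm{\vec a}^2$ by at most $1+(2-\epsilon_n)/s\le(1+1/s)^{2-\epsilon_n}$. Thus $s^{\epsilon_n}(\nm{\vec a}/s)^2$ does not increase, and
\[
(s/s_n)^{\epsilon_n}\le(1-\epsilon_{n-1})^{-2}\le e^{4\epsilon_{n-1}}\le e^{8\epsilon_n}\enspace.
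\]
Run $n$ makes at most $e^8s_n$ updates, and $\sum_{n\ge1}\epsilon_n^{-1}\le3/\epsilon$. \qed
\end{proof}

Halving the tolerance whenever no violating point remains is the device of \cite{BPZ}, and the order obtained is that of \cite{GJ,BPZ}. We record the proposition only to show that condition (\ref{cond}) with the perceptron update can reach this order too. Unlike the algorithm of Theorem \ref{thm2}, the procedure is not strictly online.

\section{Conclusions}
We showed that PDM run in epochs converges in a number of updates which is polynomial in $m$, $R/\gamma$ and $1/\epsilon$, where the previous bound was exponential in $1/\epsilon$. In the range of Theorem \ref{thm3} its worst case is $m^2R^2/(\epsilon\gamma^2)$ up to one logarithmic factor. With no restriction on the dataset or the order, and $\epsilon\le1/4$, the worst case is $(R/\gamma)^{1/\epsilon}$ up to an absolute constant. We leave open whether the logarithm is necessary, what the exact dependence on $m$ is when $m\gg1/\epsilon$, and whether random reshuffling admits a better bound than adversarial reshuffling.

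\begin{thebibliography}{99}
\bibitem{BPZ} Braun, G., Pokutta, S., Zink, D.: Lazifying conditional gradient algorithms. arXiv:1610.05120 (2016)
\bibitem{DP} Daskalakis, C., Pan, Q.: A counter-example to Karlin's strong conjecture for fictitious play. In: FOCS (2014)
\bibitem{GJ} G\"artner, B., Jaggi, M.: Coresets for polytope distance. In: Symposium on Computational Geometry (2009)
\bibitem{Gen} Gentile, C.: A new approximate maximal margin classification algorithm. Journal of Machine Learning Research 2 (2001) 213--242
\bibitem{Gil} Gilbert, E.G.: An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM Journal on Control 4 (1966) 61--80
\bibitem{Har} Harks, T.: Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127 (2026)
\bibitem{Harris} Harris, C.: On the rate of convergence of continuous-time fictitious play. Games and Economic Behavior 22 (1998) 238--259
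\bibitem{HKNS} Ho-Nguyen, N., K{\i}l{\i}n\c{c}-Karzan, F., Nguyen, E., Shen, L.: Efficient online large-margin classification via dual certificates. arXiv:2509.19670 (2025)
\bibitem{HS} Hofbauer, J., Sandholm, W.H.: Stable games and their dynamics. Journal of Economic Theory 144 (2009) 1665--1693
\bibitem{LL} Li, Y., Long, P.: The relaxed online maximum margin algorithm. Machine Learning 46 (2002) 361--387
\bibitem{LZ} Liu, Z., Zhou, Z.: Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In: ICML (2025). arXiv:2505.23056
\bibitem{Nov} Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc. Symp. Math. Theory of Automata 12 (1962) 615--622
\bibitem{PT1} Panagiotakopoulos, C., Tsampouka, P.: The margitron: a generalised perceptron with margin. arXiv:0805.2752 (2008)
\bibitem{PT3} Panagiotakopoulos, C., Tsampouka, P.: The perceptron with dynamic margin. In: ALT (2011). arXiv:1105.6041
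\bibitem{PT4} Panagiotakopoulos, C., Tsampouka, P.: The role of weight shrinking in large margin perceptron learning. arXiv:1205.4698 (2012)
\bibitem{Ros} Rosenblatt, F.: The perceptron: a probabilistic model for information storage and organization in the brain. Psychological Review 65 (1958) 386--408
\bibitem{SZ} Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: ICML (2013)
\bibitem{Vap} Vapnik, V.: Statistical Learning Theory. Wiley (1998)
\end{thebibliography}
\end{document}
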